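\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}

\title{UNIQUENESS AND COMPLEXITY OF TWO-STAGE STOCHASTIC COURNOT-NASH EQUILIBRIUM WITH CONCAVE DEMAND}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents with strictly convex quadratic production costs choose production before demand and unit supply costs are known, and choose supply afterwards.
We study the open-loop Cournot-Nash equilibria of this game when inverse demand is concave, so that its two-stage stochastic variational inequality need not be monotone.
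We prove a dichotomy for every concave, strictly decreasing $C^2$ demand shape $P$ subject to random shifts and rescalings.
Under the known monotonicity condition $TP''(T)/P'(T)\le2$, the equilibrium is unique for any number of agents and any random supply costs.
If the condition fails at some $T$, there can be exponentially many equilibria, and finding an approximate one is PPAD-hard.
With no bound on curvature, we prove uniqueness if the agents share one supply cost, if there are at most three agents, or if there are at most two scenarios. One example shows that all three conditions are sharp.
For a shared supply cost and finitely many polynomial demand curves, we give a polynomial-time algorithm.
\end{abstract}

\section{Introduction}
This paper studies an oligopoly in which $J$ agents produce a homogeneous commodity under uncertainty and decide how much of it to sell once the uncertainty is resolved.
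Jiang, Shi, Wang and Chen \cite{JSWC} described the Cournot-Nash (CN) equilibria of this game by a two-stage stochastic variational inequality (SVI) and used them to predict market shares of crude oil.
Such a prediction needs an equilibrium that is unique, stable under sampling and computable.
Their inverse demand is affine, which makes the SVI monotone.
We ask which of these three properties remain when demand is merely concave.

Without uncertainty, concavity is enough.
Szidarovszky and Yakowitz \cite{SY} proved uniqueness for concave demand and convex costs by reducing the game to one monotone equation in total output.
Murphy, Sherali and Soyster \cite{MSS} computed the equilibrium by a search over that quantity.
The theory of SVIs, set out for several stages by Rockafellar and Wets \cite{RW}, relies largely on monotonicity of the operator instead.
Chen, Sun and Xu \cite{CSX} analyzed discrete approximations of two-stage linear complementarity problems under strong monotonicity.
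Chen, Shapiro and Sun \cite{CSS} studied the sample average approximation (SAA) of nonlinear two-stage problems.
Rockafellar and Sun \cite{RS} extended progressive hedging to monotone SVIs.
In the literature on capacity investment, Murphy and Smeers \cite{MS} compared open-loop and closed-loop equilibria under affine demand, and Grimm and Zoettl \cite{GZ} proved uniqueness in a closed-loop model with symmetric firms.

Scenarios may also be viewed as separate markets.
Abolhassani, Bateni, Hajiaghayi, Mahini and Sawant \cite{ABHMS} gave algorithms for Cournot competition in several markets under monotonicity.
The work closest to ours is that of Hajiaghayi and Mahdavi \cite{HM}.
They proved PPAD-hardness for three particular demand polynomials, of degrees four, five and six, with at most four firms in a market.
Their reduction uses quadratic costs that tie a firm's individual deliveries to one another.
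They also gave a polynomial-time algorithm for all concave polynomial demands when cost depends only on the \emph{sum} of the deliveries.
Neither result covers the two-stage game, where production cost depends only on their \emph{maximum}.

The contributions are listed below. All of them concern open-loop equilibria, concave and strictly decreasing demand, strictly convex quadratic production costs and linear supply costs (Assumption \ref{as}).
\begin{itemize}
\item Fix a $C^2$ demand shape $P$ and allow random shifts, rescalings and supply costs. Every such game has a unique equilibrium if and only if $TP''(T)/P'(T)\le2$ for all $T>0$. Otherwise there can be exponentially many equilibria, and finding an approximate one is PPAD-hard (Theorems \ref{th:dich} and \ref{th:hard}). Thus the known sufficient condition for monotonicity is necessary here, although the deterministic game does not need it. For $p_0(\xi)-s(\xi)T^\beta$ with $\beta\ge1$, the condition is $\beta\le3$.
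\item If all agents have the same random supply cost, the equilibrium is unique for any number of agents and any curvature (Theorem \ref{th:common}). It can be approximated in polynomial time for finitely many polynomial demand curves (Theorem \ref{th:alg}).
\item With arbitrary supply costs, the equilibrium is unique for at most three agents or at most two scenarios (Theorem \ref{th:small}). Uniqueness fails with four agents and three scenarios, even if three of the agents share their supply cost (Example \ref{ex}).
\item The SAA converges at rate $\nu^{-1/2}$ in the sample size $\nu$ for at most three agents, and for a shared supply cost under a Lipschitz condition (Theorem \ref{th:saa}). No regularization is used.
\end{itemize}

Section 2 states the game and reduces it to its first stage. Section 3 treats uniqueness, section 4 the SAA and section 5 computation. Section 6 concludes. The longer proofs are in the Appendix.

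\section{Two-stage stochastic Cournot-Nash game with concave demand}
Let $\xi$ be a random element of a measurable space $\Xi$. Its values are called scenarios.
Agent $j\in\{1,\dots,J\}$ chooses a production quantity $x_j\ge0$ and a measurable supply function $y_j$ in order to
\begin{equation}\label{game}
\begin{aligned}
&\text{maximize}&&\E\Big[\Big(p\Big(\xi,\sum_{i=1}^Jy_i(\xi)\Big)-h_j(\xi)\Big)y_j(\xi)\Big]-\frac12c_jx_j^2-a_jx_j\\
&\text{subject to}&&0\le y_j(\xi)\le x_j\quad\text{almost surely (a.s.).}
\end{aligned}
\end{equation}
Here $p(\xi,\cdot)$ is the inverse demand and $h_j(\xi)$ is the unit supply cost.
A \emph{CN equilibrium} is a profile in which every agent solves \eqref{game}, given the supply functions of the others.
This is the open-loop concept expressed by the SVI of \cite{JSWC}. The following assumption is in force throughout.

\begin{assumption}\label{as}
For all $j$, $c_j>0$ and $a_j\ge0$. The functions $p(\cdot,T)$ and $h_j$ are measurable. For every $\xi$, the function $p(\xi,\cdot)$ is concave, strictly decreasing and continuously differentiable on $[0,\infty)$. There is a constant $M>0$ with $p(\xi,0)-h_j(\xi)\le M$ for all $j$ and $\xi$.
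\end{assumption}

Put $c_0=\min_jc_j$, $\bar x=2M/c_0$ and $t_+=\max\{t,0\}$.
For stability estimates we also admit vectors $a$ whose entries are at least $-M$. The proofs of existence and uniqueness apply to them unchanged.
We omit $\xi$ when the scenario is fixed.

The slope $\gamma(T)=-p'(T)$ is nondecreasing, and is positive for $T>0$. Hence
\[
r_j(T)=\frac{(p(T)-h_j)_+}{\gamma(T)}
\]
is continuous and nonincreasing. We define $r_j(0)\in[0,\infty]$ as its limit at $0$.
For $x\in\R^J_+$, let $T=T(x,\xi)$ be the unique root of $T=\sum_j\min\{x_j,r_j(T)\}$, and set
\begin{equation}\label{second}
y_j(x,\xi)=\min\{x_j,r_j(T)\},\qquad \lambda_j(x,\xi)=\big(p(T)-h_j-\gamma(T)x_j\big)_+ .
\end{equation}
The root is measurable in $\xi$ and $1$-Lipschitz in $x$ for the $\ell_1$-norm.
The expression for $\lambda_j$ lies in $[0,M]$ and is nonincreasing in $T$ and in $x_j$. It is positive exactly when $r_j(T)>x_j$. Moreover,
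\begin{equation}\label{facts}
\lambda_j>0\ \Rightarrow\ y_j=x_j,\qquad\qquad y_j>0\ \Rightarrow\ \lambda_j=p(T)-h_j-\gamma(T)y_j .
\end{equation}

\begin{proposition}\label{pr:exist}
A profile $(x,y)$ is a CN equilibrium if and only if $y(\xi)=y(x,\xi)$ a.s.\ and $x$ solves the stochastic complementarity problem (SCP)
\begin{equation}\label{SCP}
0\le x\ \bot\ F(x)\ge0,\qquad F_j(x)=c_jx_j+a_j-\E[\lambda_j(x,\xi)].
\end{equation}
This problem has a solution, and all its solutions lie in $[0,\bar x]^J$.
\end{proposition}
\begin{proof}
Let the rivals of agent $j$ supply $S$ in some scenario. The profit $\pi(t)=(p(S+t)-h_j)t$ is strictly concave.
By the first-order condition, $y_j$ maximizes it on $[0,x_j]$ if and only if $y_j=\min\{x_j,r_j(S+y_j)\}$.
These conditions for all agents amount to $y=y(x,\xi)$.

The maximum of $\pi$ on $[0,z]$ is concave in $z$, with derivative $\pi'(z)_+\in[0,M]$.
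At $y=y(x,\xi)$ we have $\pi'(x_j)_+=\lambda_j$: the two expressions coincide if $y_j=x_j$, and both vanish if $y_j<x_j$.
Differentiating under the expectation shows that optimality of production is equivalent to \eqref{SCP}.

The map $F$ is continuous, and $F_j(x)\ge c_0(x_j-\bar x)$. So every solution lies in $[0,\bar x]^J$, and every solution of the variational inequality of $F$ on this box solves \eqref{SCP}. Brouwer's theorem provides one.
\end{proof}

From now on an \emph{equilibrium} is a solution of \eqref{SCP}.
To compare two points $x$ and $\tilde x$, we write $d=\tilde x-x$, $\Delta T=\tilde T-T$, and likewise $\Delta y$ and $\Delta\lambda$. By \eqref{second},
\begin{equation}\label{basic}
\Delta T\ge0\ \Rightarrow\ \Delta y_j\le\max\{d_j,0\},\qquad\quad \Delta T\le0\ \Rightarrow\ \Delta y_j\ge\min\{d_j,0\}.
\end{equation}
If $x$ and $\tilde x$ are equilibria for cost vectors $a$ and $\tilde a$, then complementarity gives
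\begin{equation}\label{compare}
d_j\,\E[\Delta\lambda_j]\ \ge\ c_jd_j^2-|d_j|\,|\tilde a_j-a_j| .
\end{equation}

\section{Structure of the two-stage SCP}
In this section we give four sufficient conditions for uniqueness and show that each is sharp.

\subsection{A shared supply cost}
Suppose that $h_1=\dots=h_J=h$, and write $r$ for the common function $r_j$.
In the spirit of \cite{SY}, we treat total production $X\in[0,J\bar x]$ as a parameter.
This does not decouple the agents, because sales also depend on how production is divided among them. The remaining dependence, however, is order-preserving and triangular.

For $x\in[0,\bar x]^J$, let $\tau=\tau(X,x,\xi)$ be the unique root of
\begin{equation}\label{tau}
\tau=\Big(X-\sum_{j=1}^J\big(x_j-r(\tau)\big)_+\Big)_+ .
\end{equation}
The sum is the unsold production, so $\tau=T(x,\xi)$ when $X=\sum_jx_j$. Define
\[
\Lambda(X,x,z)=\E\big[(p(\tau)-h-\gamma(\tau)z)_+\big],
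\]
and let $\Psi_j(X,x)\in[0,\bar x]$ be the unique solution $z$ of
\begin{equation}\label{Psi}
0\le z\ \bot\ c_jz+a_j-\Lambda(X,x,z)\ge0 .
\end{equation}
Then $x$ is an equilibrium if and only if $x=\Psi(\sum_jx_j,x)$. Finally, put
\begin{equation}\label{chi}
x^0=0,\qquad x^{k+1}=\Psi(X,x^k),\qquad \chi(X)=x^J .
\end{equation}

\begin{theorem}\label{th:common}
If $h_1=\dots=h_J$, the equilibrium is unique. The map $\chi$ is nonincreasing, and the equilibrium equals $\chi(X^*)$, where $X^*$ is the unique root of $\sum_j\chi_j(X)=X$.
\end{theorem}
\begin{proof}
The root $\tau$ is nondecreasing in $X$ and nonincreasing in $x$. Hence $\Psi$ is nonincreasing in $X$ and nondecreasing in $x$. It follows that $\chi$ is nonincreasing, so $\sum_j\chi_j(X)=X$ has at most one root.

Next, suppose that $x$ and $\tilde x$ differ only in coordinates where both are at most $z$. We claim that
\begin{equation}\label{local}
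\Lambda(X,x,z)=\Lambda(X,\tilde x,z).
\end{equation}
Fix a scenario. If one of the two roots satisfies $r(\tau)>z$, then the differing coordinates contribute nothing to \eqref{tau} at that root, so the two roots coincide. Otherwise both integrands vanish. This proves \eqref{local}.

Let $x^*$ be any equilibrium and take $X=\sum_jx_j^*$. By induction, $x^k\le x^{k+1}\le x^*$.
If $x^k\ne x^*$, choose $j$ with the largest $x_j^*$ among the indices with $x^k_j<x^*_j$.
Then \eqref{local} applies to $x^k$ and $x^*$ with $z=x_j^*$. So $x_j^*$ solves \eqref{Psi} at $x^k$, that is, $x_j^{k+1}=x_j^*$.
Each step therefore fixes one more coordinate, and $\chi(X)=x^*$. In particular $X$ is the root $X^*$.
\end{proof}

The next estimate is used in sections 4 and 5.

\begin{lemma}\label{le:err}
Let $h_1=\dots=h_J$. Suppose that $T\mapsto p(\xi,T)-\gamma(\xi,T)z$ is $L$-Lipschitz on $[0,J\bar x]$ for all $\xi$ and all $z\in[0,\bar x]$, and put $Q=2+(1+JL)/c_0$.
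If $X$, each $a_j$ and each evaluation of $\Psi_j$ in \eqref{chi} are perturbed by at most $\eta$ within their ranges, then each component of $\chi(X)$ changes by at most $Q^J\eta$.
\end{lemma}
\begin{proof}
Let $\delta_k$ be the error in $x^k$ in the maximum norm. The root $\tau$ changes by at most $\eta+J\delta_k$, and the function in \eqref{Psi} has slope at least $c_0$ in $z$. Thus
\[
\delta_{k+1}\le\eta+\frac{\eta+L(\eta+J\delta_k)}{c_0}\le(Q-1)(\delta_k+\eta).
\]
Induction gives $\delta_k+\eta\le Q^k\eta$.
\end{proof}

\subsection{Three agents or two scenarios}
We now allow arbitrary random supply costs.

\begin{lemma}\label{le:three}
Let $J\le3$ and $x,\tilde x\in\R_+^J$. There is an agent $j$ with $|d_j|\ge\frac12\norm{d}_\infty$ and $d_j\,\E[\Delta\lambda_j]\le0$.
\end{lemma}

The proof is in the Appendix.

\begin{theorem}\label{th:small}
The equilibrium is unique if $J\le3$, or if $\xi$ takes at most two values.
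\end{theorem}
\begin{proof}
Let $x$ and $\tilde x$ be equilibria. By \eqref{compare}, $\E[\Delta\lambda_j]$ has the strict sign of $d_j$ whenever $d_j\ne0$. For $J\le3$, Lemma \ref{le:three} then gives $d=0$.

Now let $\xi$ take the values $\xi_1$ and $\xi_2$, possibly equal. After exchanging the equilibria or the scenarios, there are two cases.

\textbf{Case 1:} $\Delta T\ge0$ in both scenarios. If $d_j>0$, then $\Delta\lambda_j\le0$ in both, which is impossible. So $d\le0$, and \eqref{basic} forces $\Delta T=0$ in both scenarios. Exchanging the equilibria gives $d\ge0$.

\textbf{Case 2:} $\Delta T(\xi_1)>0>\Delta T(\xi_2)$. We show that $\Delta y_j(\xi_1)\le d_j\le\Delta y_j(\xi_2)$ for every $j$. Summing over $j$ then gives a contradiction.
For $d_j=0$ this is \eqref{basic}.
For $d_j>0$ the left inequality is \eqref{basic}. Also $\Delta\lambda_j(\xi_1)\le0$, so $\Delta\lambda_j(\xi_2)>0$. Hence $\tilde y_j(\xi_2)=\tilde x_j$, which gives the right inequality.
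The case $d_j<0$ follows by exchanging both the equilibria and the scenarios.
\end{proof}

The following game exceeds each of the three limits above by one.

\begin{example}\label{ex}
There are four agents and three equally likely scenarios. With $K=10^7$ and $\psi(t)=11t+(t_+)^2$, the data are
\[
\begin{array}{c|c|c|c}
&p(\xi,T)&h_1=h_2=h_3&h_4\\\hline
\xi_1&K-169T&0&0\\
\xi_2&K-\psi(T-2000)&0&K\\
\xi_3&K-\psi(T-2007)&K-77&0
\end{array}
\]
Let $x=(0,0,2000,2000)$ and $\tilde x=(5,5,1991,1993)$. In scenarios $\xi_2$ and $\xi_3$ the pair $(p,\gamma)$ equals $(K,11)$ at $x$ and $(K-12,13)$ at $\tilde x$. Substitution in \eqref{second} confirms the values
\[
\begin{array}{c|c|c|c}
&y&\tilde y&\Delta\lambda\\\hline
\xi_1&x&\tilde x&(169,169,2535,2197)\\
\xi_2&(0,0,2000,0)&(5,5,1991,0)&(-77,-77,-3895,0)\\
\xi_3&(0,0,7,2000)&(5,5,5,1993)&(-77,-77,0,-3921)
\end{array}
\]
Thus $\E[\Delta\lambda_j]=c_jd_j$ for $c=(1,1,1360/27,1724/21)$.
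Put $a_j=\E[\lambda_j(x,\xi)]-c_jx_j$, which is positive because $\lambda_j(x,\xi_1)>8\cdot10^6$.
Then $F(x)=F(\tilde x)=0$, so both points are equilibria.
\end{example}

\subsection{The curvature threshold}
If $p(\xi,\cdot)$ is $C^2$ on $(0,\infty)$, its \emph{curvature} is $\kappa(\xi,T)=Tp''(T)/p'(T)\ge0$.
The bound $\kappa\le2$ is the known condition for Cournot competition to be monotone with any number of firms; see \cite{ABHMS} and \cite[Lemma 3.3]{HM}. We recall the short argument.

\begin{proposition}\label{pr:mono}
If $\kappa(\xi,T)\le2$ for all $\xi$ and $T>0$, then $d^{\top}\Delta\lambda\le0$ in every scenario, and the equilibrium is unique.
\end{proposition}
\begin{proof}
Let $q_j(y)=p(T)-h_j-\gamma(T)y_j$, where $T=e^{\top}y$ and $e$ is the vector of ones. For $y\ge0$ with $T>0$ and for $u\in\R^J$,
\[
-\frac{u^{\top}\nabla q(y)u}{\gamma(T)}=\norm{u}_2^2+(e^{\top}u)^2+\kappa\,\frac{y^{\top}u}{T}\,e^{\top}u\ \ge\ \big(\norm{u}_2-|e^{\top}u|\big)^2 .
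\]
Hence $\Delta q^{\top}\Delta y\le0$. By \eqref{second} and \eqref{facts}, $0\le y\ \bot\ \lambda-q\ge0$ and $0\le\lambda\ \bot\ x-y\ge0$.
Therefore $\Delta\lambda^{\top}d\le\Delta\lambda^{\top}\Delta y\le\Delta q^{\top}\Delta y\le0$. Summing \eqref{compare} over $j$ gives uniqueness.
\end{proof}

A \emph{shape} is a concave, strictly decreasing function $P\in C^1[0,\infty)$ that is $C^2$ on $(0,\infty)$. A game \emph{has shape $P$} if
\[
p(\xi,T)=p_0(\xi)+s(\xi)\,P\big(T/m(\xi)\big),\qquad s(\xi)>0,\quad m(\xi)>0 .
\]
So the price level, the price scale and the market size are random. Put
\[
\kappa^*(P)=\sup_{T>0}\ \frac{TP''(T)}{P'(T)} .
\]

\begin{theorem}\label{th:dich}
Let $P$ be a shape. Every game of shape $P$ has a unique equilibrium if and only if $\kappa^*(P)\le2$.
If $\kappa^*(P)>2$, then for every $n$ there is a game of shape $P$ with $O(n)$ agents, $O(n)$ equally likely scenarios and at least $2^n$ equilibria. The implied constants depend only on $P$.
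\end{theorem}

Sufficiency is Proposition \ref{pr:mono}, and the rest is proved in the Appendix.
For $P(T)=-T^\beta$ with $\beta\ge1$, we have $\kappa^*(P)=\beta-1$, and $m(\xi)$ can be absorbed in $s(\xi)$. The model of \cite{JSWC} is the case $\beta=1$.

\section{Convergence analysis}
Let $\xi_1,\dots,\xi_\nu$ be independent samples of $\xi$. The SAA problem is \eqref{SCP} with the expectation replaced by the sample mean.
It is itself a game of the form \eqref{game}, so the results of section 3 apply to it.
The third case below is the standard monotone one and is included for comparison.

\begin{theorem}\label{th:saa}
Assume one of the following, and define $C$ accordingly:
\begin{enumerate}
\item[(i)] $J\le3$, and $C=2/c_0$;
\item[(ii)] the hypotheses of Lemma \ref{le:err} hold, and $C=JQ^{2J}$;
\item[(iii)] the hypothesis of Proposition \ref{pr:mono} holds, and $C=1/c_0$.
\end{enumerate}
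Let $x^*$ be the equilibrium and $x_\nu$ the solution of the SAA problem. Then $x_\nu\to x^*$ with probability $1$, and
\[
\E\norm{x_\nu-x^*}_\infty\le\frac{CM}{2}\sqrt{\frac J\nu}\,.
\]
\end{theorem}
\begin{proof}
We first show that, under any distribution on $\Xi$, the equilibria for cost vectors $a$ and $\tilde a$ satisfy
\begin{equation}\label{stab}
\norm{\tilde x-x}_\infty\le C\norm{\tilde a-a}_2 .
\end{equation}
In case (i), combine \eqref{compare} with Lemma \ref{le:three}. In case (iii), sum \eqref{compare} over $j$ and use Proposition \ref{pr:mono}.
In case (ii), Lemma \ref{le:err} shows that $\sum_j\chi_j(X)$ changes by at most $JQ^J\norm{\tilde a-a}_\infty$. Since $\chi$ is nonincreasing, the root $X^*$ changes by at most the same amount. A second use of the lemma gives \eqref{stab}.

Now let $\epsilon_\nu=\frac1\nu\sum_{\ell=1}^\nu\lambda(x^*,\xi_\ell)-\E[\lambda(x^*,\xi)]$.
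The point $x^*$ solves the SAA problem for the cost vector $a+\epsilon_\nu$, whose entries are at least $-M$.
Hence $\norm{x_\nu-x^*}_\infty\le C\norm{\epsilon_\nu}_2$.
Each $\lambda_j$ lies in $[0,M]$, so $\epsilon_\nu\to0$ with probability $1$ and $\E\norm{\epsilon_\nu}_2^2\le JM^2/(4\nu)$.
\end{proof}

\section{Computation of equilibria}
In this section there are $\nu$ scenarios and all data are rational. Polynomials are given by their full lists of coefficients.

\subsection{A bisection method for a shared supply cost}
We use the notation of Lemma \ref{le:err} and fix a tolerance $\varepsilon\in(0,1]$.

\bigskip
\noindent\fbox{\parbox{0.97\textwidth}{
{\bf Algorithm 1: Bisection on total production}

{\bf Step 0.} Set $\eta=\varepsilon/(2JQ^{2J})$, $X_-=0$ and $X_+=J\bar x$.

{\bf Step 1.} Set $X=(X_-+X_+)/2$ and $x=0$.

{\bf Step 2.} Repeat $J$ times: solve \eqref{tau} in every scenario by bisection, to accuracy $\eta/(2Q)$; with these roots, solve \eqref{Psi} for every $j$ by bisection on $[0,\bar x]$, to accuracy $\eta/2$; replace $x$ by the resulting vector.

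{\bf Step 3.} If $X_+-X_-\le\eta$, output $x$. Otherwise set $X_-=X$ if $\sum_jx_j>X$ and $X_+=X$ if not, and return to Step 1.
}}
\bigskip

\begin{theorem}\label{th:alg}
Under the hypotheses of Lemma \ref{le:err}, Algorithm 1 returns $x$ with $\norm{x-x^*}_\infty\le\varepsilon$, where $x^*$ is the equilibrium.
It uses $O(\nu J^2B^2)$ arithmetic operations and evaluations of $p$ and $\gamma$, where $B=J\log Q+\log((2+J\bar x)/\varepsilon)$.
If the demand curves are polynomials, of any degree, it runs in time polynomial in the input length and $\log(1/\varepsilon)$.
\end{theorem}
\begin{proof}
Since $L/c_0\le Q$, Step 2 evaluates $\Psi$ to accuracy $\eta$. By Lemma \ref{le:err} it computes $\chi(X)$ to accuracy $Q^J\eta$.
The number $\sum_j\chi_j(X)-X$ has the sign of $X^*-X$ and is at least as large in absolute value.
So the inequalities $X_-\le X^*+JQ^J\eta$ and $X_+\ge X^*-JQ^J\eta$ hold throughout.
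At termination $|X-X^*|\le2JQ^J\eta$, and Lemma \ref{le:err} gives $\norm{x-x^*}_\infty\le2JQ^{2J}\eta=\varepsilon$.

There are $O(B)$ outer iterations, and each of the $J$ passes in Step 2 costs $O(\nu JB)$ operations.
All trial points are dyadic multiples of $\bar x$ with $O(B)$ bits. For polynomial demands, bounds $M$ and $L$ of polynomial length can be read off the coefficients, and all evaluations are exact.
\end{proof}

\subsection{Hardness above the curvature threshold}
Call $x\in\R_+^J$ an \emph{$\varepsilon$-equilibrium} if $F_j(x)\ge-\varepsilon$ for all $j$ and $F_j(x)\le\varepsilon$ whenever $x_j>0$.
For polynomial demands, $F$ has a Lipschitz constant of polynomial length on $[0,\bar x]^J$.
A point sufficiently close to an equilibrium then becomes an $\varepsilon$-equilibrium once its very small coordinates are set to zero.
Hence Algorithm 1 finds $\varepsilon$-equilibria in polynomial time when the supply cost is shared.
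For polynomial demands of curvature at most $2$, the problem in $(x,y)$ is a monotone variational inequality on a polytope, and known polynomial-time methods apply \cite{AFSZ,HM}.

\begin{theorem}\label{th:hard}
Let $P$ be a shape with $\kappa^*(P)>2$. There is $\varepsilon_0>0$ such that it is PPAD-hard to find an $(\varepsilon_0/\nu)$-equilibrium of a game of shape $P$ with $\nu$ equally likely scenarios.
This holds even if the demand curves come from a fixed finite list and the supply costs take only two values.
If $P$ is a polynomial with rational coefficients, such as $-T^4$, the problem is PPAD-complete.
\end{theorem}

The proof is in the Appendix. Its starting point is that a change in the slope of demand affects a large seller more than a small one. This asymmetry also underlies the reduction in \cite{HM}.
Here no coupling costs are available, and in our instances every agent sells either all of its production or nothing.
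The necessary linear relations are enforced by competition among groups of many small agents.

\section{Conclusion}
For a fixed concave $C^2$ demand shape with random shifts, rescalings and supply costs, the two-stage CN equilibrium is always unique exactly when the curvature is at most $2$. Above that value, computing an approximate equilibrium is PPAD-hard.
Uniqueness holds at any curvature with one shared supply cost, at most three agents or at most two scenarios, and none of these numbers can be increased.
We have not determined the critical curvature for a fixed number $J\ge4$ of agents, or the complexity when supply costs are unequal but deterministic.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{le:three}]
Assume $d\ne0$. Adding agents with zero production, we may take $J=3$.
After relabelling and possibly exchanging $x$ and $\tilde x$, let $D=d_1=\norm{d}_\infty$, and let $e_j=(-d_j)_+$ satisfy $e_3\le e_2\le D$.

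Suppose that $\Delta\lambda_1>0$ in some scenario. Then $\Delta T<0$, and $\tilde y_1=\tilde x_1$ by \eqref{facts}. With \eqref{basic} we get
\begin{equation}\label{drop}
\Delta y_1\ge D,\qquad 0<-\Delta T\le e_2+e_3-D .
\end{equation}
If $e_2+e_3\le D$, this never happens, and $j=1$ has the required property.

So let $e_2+e_3>D$. Then $d_2=-e_2$, $d_3=-e_3$ and $e_2>D/2$. Put
\[
W_1=x_1+e_2\in(x_1,\tilde x_1],\qquad W_2=\tilde x_2+D-e_2\in[\tilde x_2,x_2).
\]
We show that in every scenario
\begin{equation}\label{key}
W_2\,\Delta\lambda_1\le W_1\,\Delta\lambda_2 .
\end{equation}
The weights do not depend on the scenario. Hence $\E[\Delta\lambda_1]\le0$ or $\E[\Delta\lambda_2]\ge0$, and the lemma follows. Write $\gamma=\gamma(T)$, $\tilde\gamma=\gamma(\tilde T)$ and $t=|\Delta T|$.

\textbf{Case 1:} $\Delta T\le0$. Then $\Delta\lambda_2\ge0$, so we may assume $\Delta\lambda_1>0$.
By \eqref{drop} and \eqref{basic}, $0<t\le e_2$ and $\Delta y_2\le-t-D+e_3<-(D-e_2)\le0$.
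Since $r_2$ has not decreased, this fall in supply forces $\tilde y_2=\tilde x_2$. Therefore $y_2>W_2\ge0$.
Concavity gives $0\le p(\tilde T)-p(T)\le\gamma t$. By \eqref{second} and \eqref{facts},
\[
\Delta\lambda_1\le\gamma(x_1+t)-\tilde\gamma\tilde x_1\le(\gamma-\tilde\gamma)W_1,\qquad
\Delta\lambda_2\ge\gamma y_2-\tilde\gamma\tilde x_2\ge(\gamma-\tilde\gamma)W_2 .
\]
This proves \eqref{key}.

\textbf{Case 2:} $\Delta T>0$. Then $\Delta\lambda_1\le0$, so we may assume $\Delta\lambda_2<0$. Thus $y_2=x_2$ and $\Delta y_2\le-e_2$.
By \eqref{basic}, $\Delta y_3\le0$ and $\Delta y_1\le D$. Hence $t\le D-e_2$ and $\Delta y_1\ge t+e_2$.
Since $r_1$ has not increased, this rise in supply forces $y_1=x_1$. Therefore $\tilde y_1\ge W_1>0$.
Now $0\le p(T)-p(\tilde T)\le\tilde\gamma t$ gives
\[
-\Delta\lambda_1\ge\tilde\gamma\tilde y_1-\gamma x_1\ge(\tilde\gamma-\gamma)W_1,\qquad
-\Delta\lambda_2\le\tilde\gamma(\tilde x_2+t)-\gamma x_2\le(\tilde\gamma-\gamma)W_2 ,
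\]
and \eqref{key} follows again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:hard}]
We reduce from the threshold games of Papadimitriou and Peng \cite{PP}.
Consider a directed graph without loops on $n$ nodes, and let $\mathcal N(i)$ be the set of in-neighbours of $i$.
A vector $z\in[0,1]^n$ is a \emph{$\theta$-solution} if, for every $i$,
\[
\sum_{l\in\mathcal N(i)}z_l>\tfrac12+\theta\ \Rightarrow\ z_i\le\theta,\qquad
\sum_{l\in\mathcal N(i)}z_l<\tfrac12-\theta\ \Rightarrow\ z_i\ge1-\theta .
\]
There is a constant $\theta\in(0,1/10)$ for which finding a $\theta$-solution is PPAD-hard on graphs of bounded degree \cite{PP,DFHM}. We may assume that no node is isolated.

Choose $t_0>0$ with $\kappa:=t_0P''(t_0)/P'(t_0)>2$, and put
\[
\varphi(t)=\frac{P(t_0t)-P(t_0)}{t_0P'(t_0)} .
\]
This function is increasing and convex, with $\varphi(1)=0$, $\varphi'(1)=1$ and $\varphi''(1)=\kappa$. In particular $\varphi(t)\ge t-1$.

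\medskip
\textbf{Step 1: Markets.}
A \emph{market} $(I,m,w)$ consists of a set $I$ of agents, a size $m>0$ and a weight $w>0$.
Suppose we are given $\nu$ markets, with agent $j$ in $n_j\ge1$ of them, and numbers $\hat c_j>0$ and $\beta_j$.
We turn each market into a scenario of probability $1/\nu$ with demand $K-wm\varphi(T/m)$, which has shape $P$.
In that scenario $h_j=0$ for $j\in I$, and $h_j=H$ otherwise. We take $H$ larger than every $p(\xi,0)$, so agents outside $I$ have $y_j=\lambda_j=0$. The production costs are
\[
c_j=\hat c_j/\nu,\qquad a_j=(n_jK-\beta_j)/\nu .
\]
Since $\lambda_j\le K-wm\varphi(0)$ for $j\in I$, we have $\nu F_j(x)\ge\hat c_jx_j-\beta_j+\sum_{I\ni j}wm\varphi(0)$.
So all $(2/\nu)$-equilibria lie in a box that does not depend on $K$.
Choose $K$ so large that all $a_j>0$ and that, on this box, every $j\in I$ has positive marginal profit when all members of $I$ sell their whole production. On the box we then have
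\begin{equation}\label{reduced}
\nu F_j(x)=\hat c_jx_j-\beta_j+\sum_{(I,m,w):\,j\in I}w\Big[m\varphi\Big(\frac{T_I}m\Big)+x_j\varphi'\Big(\frac{T_I}m\Big)\Big],\qquad T_I=\sum_{i\in I}x_i .
\end{equation}
Below, $|I|$ and $n_j$ are bounded and all parameters come from a finite list, independently of the graph. Hence $K$ and $H$ are constants.
From now on $x$ is an $(\varepsilon_0/\nu)$-equilibrium, where $\varepsilon_0\le1$ is chosen later.

\medskip
\textbf{Step 2: Devices.}
Put $g=(\kappa^2-4)/16$. Let $V$ and $W$ be sets of agents, not necessarily disjoint, with total productions $v$ and $\omega$.
A \emph{device} on $(V,W)$ of order $k$ and weight $w$ consists of $k$ new \emph{large} agents, temporarily numbered $1,\dots,k$, and the markets
\[
(\{i\}\cup V,\,1,\,w)\quad(i=1,\dots,k),\qquad\quad(\{1,\dots,k\}\cup W,\,k,\,wg).
\]
The large agents belong to no other market, and have $\hat c_i=wg$ and $\beta_i=w(1+2g)$.
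With $t=(x_1+\dots+x_k+\omega)/k$, formula \eqref{reduced} reads $\nu F_i=wA(x_i,t)$, where
\[
A(u,t)=\varphi(u+v)+u\varphi'(u+v)+g\big[k\varphi(t)+u\varphi'(t)+u\big]-1-2g .
\]
The function $A$ increases in $t$, and increases in $u$ with slope at least $g$.
Let $\rho=\rho(v,\omega)$ be the unique solution of $0\le\rho\ \bot\ A(\rho,\rho+\omega/k)\ge0$. It is continuous, and $\rho(0,0)=1$. We claim that
\begin{equation}\label{near}
|x_i-\rho|\le\epsilon:=\frac{2\varepsilon_0}{wg}\quad(i=1,\dots,k),\qquad\qquad\rho\ge1-v-\omega .
\end{equation}
Indeed, the slope bound shows that any two of the $x_i$ differ by at most $\epsilon$.
If one exceeded $\rho+\epsilon$, all would exceed $\rho$, and that agent would have $\nu F_i>2\varepsilon_0$.
If one were below $\rho-\epsilon$, all would be below $\rho$, and that agent would have $\nu F_i<-2\varepsilon_0$.
Finally, if both $\rho+v$ and $\rho+\omega/k$ were less than $1$, then $A(\rho,\rho+\omega/k)$ would be negative.

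By the implicit function theorem, with $D_k=2+\kappa+g(k+2+\kappa)$,
\[
\rho=1-\frac{(1+\kappa)v+g(1+\kappa/k)\omega}{D_k}+o(v+\omega).
\]
When all $x_i=\rho$, the terms $wm\varphi$ in \eqref{reduced} contribute $wk\varphi(\rho+v)$ for a member of $V$ and $wgk\varphi(\rho+\omega/k)$ for a member of $W$.
To first order these are the two components of $wG(v,\omega)^{\top}$, where
\begin{equation}\label{G}
G=\frac1{D_k}\begin{pmatrix}k\big(1+g(k+2+\kappa)\big)&-g(k+\kappa)\\[2pt]-gk(1+\kappa)&g(2+\kappa+2g)\end{pmatrix}.
\end{equation}
We use two kinds of devices.

The first has order $1$ and $V=W$. Its first-order contribution for a member of $V$ is $w\sigma v$, where $\sigma=(1+g)(1+2g)/D_1$.
We call it a \emph{link} on $V$ of \emph{strength} $w\sigma$. There is a constant $\sigma_0>0$ such that every link satisfies
\begin{equation}\label{link}
\rho(v,v)+v-1\ge\sigma_0v\qquad(v\ge0).
\end{equation}
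To see this, note that the left side is continuous, has derivative $(1+2g)/D_1>0$ at $0$, and is at least $v-1$. It is positive for $v>0$, since otherwise $A$ would be negative.

The second kind has a large order. As $k\to\infty$,
\[
D_k^2\big[(G_{12}+G_{21})^2-4G_{11}G_{22}\big]=g^2k^2(\kappa^2-4-8g)+O(k).
\]
The leading coefficient is positive because $\kappa>2$. Fix $k\ge2$ for which the expression is positive, and let $G$ denote the matrix for this $k$.
It has a positive diagonal, and $G_{21}<G_{12}<0$.
Hence there is a vector $\alpha=(\alpha_1,\alpha_2)^{\top}$ of positive integers with $\alpha^{\top}G\alpha<0$. Put $R=\max\{2,\alpha_1,\alpha_2\}$.

\medskip
\textbf{Step 3: The game.}
We choose a large $\Gamma$, a large integer $N$, a small rational $\delta$ and a small $\varepsilon_0\le\delta$, in this order and independently of the graph.
In the rest of the proof, constants in $O(\cdot)$ depend neither on these four numbers nor on the graph. Put $\eta=\Gamma^{-1/2}$.

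Node $i$ receives disjoint groups $Z_{i0},Z_{i1},\dots,Z_{iR}$ of $N$ \emph{small} agents each. Let $\delta z_{ir}$ be the total production of $Z_{ir}$.
Small agents have $\hat c_j=1$. Their constant $\beta_j$ is $R\Gamma\delta$ in $Z_{i0}$, $(\Gamma+\frac12)\delta$ in $Z_{i1}$ and $\Gamma\delta$ in the other groups. We add the following devices.
\begin{enumerate}
\item[(a)] For each node $i$ and each $r=1,\dots,R$, a link on $Z_{i0}\cup Z_{ir}$ of strength $\Gamma$.
\item[(b)] For each arc from $l$ to $i$, a device on $(Z_{i1},Z_{l1})$ of order $k$ and weight $w_0=1/(G_{12}-G_{21})$, and a link on $Z_{i1}\cup Z_{l1}$ of strength $-w_0G_{21}$.
In units of $\delta$, their joint first-order contributions are
\[
w_0(G_{11}-G_{21})z_{i1}+z_{l1}\ \text{ for }Z_{i1},\qquad w_0(G_{22}-G_{21})z_{l1}\ \text{ for }Z_{l1}.
\]
So $l$ acts on $i$, but $i$ does not act on $l$. All arcs together contribute $\mu_iz_{i1}+\sum_{l\in\mathcal N(i)}z_{l1}$ for $Z_{i1}$, where $\mu_i>0$ depends only on the degrees of $i$.
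\item[(c)] For each node $i$, a device on $\big(\bigcup_{r=1}^{\alpha_1}Z_{ir},\ \bigcup_{r=1}^{\alpha_2}Z_{ir}\big)$ of order $k$ and weight $\mu_i/|\alpha^{\top}G\alpha|$. Its purpose is to cancel the term $\mu_iz_{i1}$.
\end{enumerate}
The game has $O(Nn)$ agents and $O(n)$ scenarios.

\medskip
\textbf{Step 4: The totals $z_{ir}$ are bounded.}
Let $\zeta$ be the largest total production of a group, and suppose $\zeta>0$. Take a member $j$ of that group with $x_j>0$, so that $\nu F_j(x)\le\varepsilon_0$.
In \eqref{reduced}, drop the nonnegative terms that have $x_j$ as a factor, and use $m\varphi(T_I/m)\ge T_I-m$.
By \eqref{near}, the devices in (b) and (c) contribute at least $-O(\zeta+\varepsilon_0)$.
By \eqref{near} and \eqref{link}, each link in (a) that contains $j$ contributes at least $\Gamma\sigma_0\zeta/\sigma-O(\varepsilon_0)$, and there is at least one such link. Hence
\[
\big(\Gamma\sigma_0/\sigma-O(1)\big)\zeta\le(R\Gamma+1)\delta+O(\varepsilon_0).
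\]
For large $\Gamma$ this gives $z_{ir}\le C_1$ for all $i$ and $r$, with $C_1=O(1)$.

\medskip
\textbf{Step 5: Linearization.}
For $r\ge1$ put $e_{ir}=z_{i0}+z_{ir}-1$, and define
\[
f_{i0}=\Gamma\sum_{r=1}^Re_{ir},\qquad f_{ir}=\Gamma e_{ir}+b_{ir}\quad(r\ge1).
\]
Here $b_{ir}$ is the first-order contribution of (b) and (c) for $Z_{ir}$, in units of $\delta$, with $\frac12$ subtracted if $r=1$. By Step 4, $b_{ir}=O(1)$.
By \eqref{reduced}, \eqref{near} and \eqref{G}, every $j\in Z_{ir}$ satisfies
\begin{equation}\label{lin}
\Big|\frac{\nu F_j(x)}\delta-f_{ir}-\frac{s_jx_j}\delta\Big|\le\frac\eta3,\qquad s_j=1+\sum_{I\ni j}w\varphi'(T_I/m),
\end{equation}
provided that $\delta$ and then $\varepsilon_0/\delta$ are small enough. This is uniform in the graph, because the totals are bounded and each group meets a bounded number of devices from a finite list.
For such $\delta$ and $\varepsilon_0$ we may also assume $T_I/m\le2$. Then $0<s_j\le S$, where $S$ depends on $\Gamma$ but not on $N$.

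Take $N\ge3SC_1/\eta$ and $\varepsilon_0\le\eta\delta/3$.
Apply \eqref{lin} to a member of $Z_{ir}$ with the smallest production, which is at most $C_1\delta/N$. If $z_{ir}>0$, apply it also to a member with positive production. We obtain
\begin{equation}\label{approx}
f_{ir}\ge-\eta,\qquad\quad z_{ir}>0\ \Rightarrow\ f_{ir}\le\eta\qquad(r=0,\dots,R).
\end{equation}

\medskip
\textbf{Step 6: Decoding.}
Fix a node $i$ and a number $u\in[0,1]$. Multiply $f_{i0}$ by $z_{i0}-(1-u)$, multiply $f_{ir}$ by $z_{ir}-u$ for $r\ge1$, and add. By \eqref{approx},
\begin{equation}\label{sum}
\Gamma\sum_{r=1}^Re_{ir}^2+\sum_{r=1}^Rb_{ir}(z_{ir}-u)\le O(\eta).
\end{equation}
The second sum is $O(1)$, so $e_{ir}=O(\eta)$. Put $z_i=\min\{1,z_{i1}\}$.
Since $z_{ir}-z_{i1}=e_{ir}-e_{i1}$ and $z_{i1}\le1+e_{i1}$, we have $z_{ir}=z_i+O(\eta)$ for $r\ge1$.
The contributions of device (c), summed over $r$, therefore equal $-\mu_iz_i+O(\eta)$. Hence
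$\sum_rb_{ir}=\sum_{l\in\mathcal N(i)}z_l-\frac12+O(\eta)$. For large $\Gamma$, \eqref{sum} gives
\[
\Big(\sum_{l\in\mathcal N(i)}z_l-\frac12\Big)(z_i-u)\le\theta^2 .
\]
Taking $u=0$ and $u=1$ shows that $(z_i)$ is a $\theta$-solution.

\medskip
\textbf{Step 7: Rational data and membership.}
The demand parameters, $H$, and the numbers $\nu c_j$ and $\nu a_j$ form a finite list that does not depend on the graph.
Replace them by rationals so close that the strict inequalities of Step 1 persist, all $(1/\nu)$-equilibria stay in the box of Step 1, and $\nu F$ changes there by at most $\varepsilon_0/2$.
An $(\varepsilon_0/(2\nu))$-equilibrium of the rational game is then an $(\varepsilon_0/\nu)$-equilibrium of the original one. This proves hardness.

If $P$ is a rational polynomial, then $F$ has a Lipschitz constant of polynomial length on $[0,\bar x]^J$, and bisection evaluates it to any precision in polynomial time.
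Finding an approximate fixed point of the projection of $x-F(x)$ onto this box is therefore in PPAD, by the Sperner argument of \cite{Pap}. Setting its very small coordinates to zero gives the required approximate equilibrium.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dich}]
Let $\kappa^*(P)>2$, and apply Steps 1--3 above to the directed cycle on two nodes.
Fix the production of all members of $Z_{21}$ at zero. By Proposition \ref{pr:exist}, the game among the other agents has an equilibrium $x$.
Steps 4 and 5 apply to $x$, except that the bound $f_{21}\ge-\eta$ is not yet known.

Inequality \eqref{sum} for $i=2$ and $u=0$ does not use that bound, and it gives $z_{2r}=O(\eta)$ for $r\ge1$. Step 6 for node $1$ then gives $z_{11}\ge1-\theta$. Consequently,
\[
b_{21}\ge\tfrac12-\theta-O(\eta),\qquad b_{2r}=O(\eta)\quad(r\ge2).
\]
If $r\ge2$ and $z_{2r}>0$, then \eqref{approx} gives $\Gamma e_{2r}\le O(\eta)$. If $r\ge1$ and $z_{2r}=0$, then $e_{2r}=e_{21}$.
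Thus $f_{20}\ge-\eta$ implies $\Gamma e_{21}\ge-O(\eta)$, and so $f_{21}\ge\frac12-\theta-O(\eta)>\eta$ for large $\Gamma$.
By \eqref{lin}, $F_j(x)>0$ for all $j\in Z_{21}$.

Hence $x$ is an equilibrium of the whole game, with $z_{21}=0<z_{11}$. Exchanging the two nodes gives a second one.
For the disjoint union of $n$ such cycles, the system \eqref{reduced} splits into $n$ independent copies, so there are at least $2^n$ equilibria.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABHMS} M.~Abolhassani, M.~Bateni, M.~Hajiaghayi, H.~Mahini and A.~Sawant, Network Cournot competition, in {\it Web and Internet Economics (WINE 2014)}, Springer, 2014, 15-29.
\bibitem{AFSZ} I.~Anagnostides, G.~Farina, T.~Sandholm and B.H.~Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432, 2025.
\bibitem{CSS} X.~Chen, A.~Shapiro and H.~Sun, Convergence analysis of sample average approximation of two-stage stochastic generalized equations, {\it SIAM J. Optim.,} {\bf 29} (2019), 135-161.
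\bibitem{CSX} X.~Chen, H.~Sun and H.~Xu, Discrete approximation of two-stage stochastic and distributionally robust linear complementarity problems, {\it Math. Program.,} {\bf 177} (2019), 255-289.
\bibitem{DFHM} A.~Deligkas, J.~Fearnley, A.~Hollender and T.~Melissourgos, Pure-Circuit: Tight inapproximability for PPAD, {\it J. ACM,} {\bf 71} (2024).
\bibitem{GZ} V.~Grimm and G.~Zoettl, Strategic capacity choice under uncertainty: The impact of market structure on investment and welfare, IWQW Discussion Paper 01/2008, University of Erlangen-Nuremberg, 2008.
\bibitem{HM} M.~Hajiaghayi and M.~Mahdavi, Sharp complexity thresholds for network Cournot competition, arXiv:2611.24931, 2026.
\bibitem{JSWC} J.~Jiang, Y.~Shi, X.~Wang and X.~Chen, Regularized two-stage stochastic variational inequalities for Cournot-Nash equilibrium under uncertainty, arXiv:1907.07317, 2019.
\bibitem{MSS} F.H.~Murphy, H.D.~Sherali and A.L.~Soyster, A mathematical programming approach for determining oligopolistic market equilibrium, {\it Math. Program.,} {\bf 24} (1982), 92-106.
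\bibitem{MS} F.H.~Murphy and Y.~Smeers, Generation capacity expansion in imperfectly competitive restructured electricity markets, {\it Oper. Res.,} {\bf 53} (2005), 646-661.
\bibitem{Pap} C.H.~Papadimitriou, On the complexity of the parity argument and other inefficient proofs of existence, {\it J. Comput. Syst. Sci.,} {\bf 48} (1994), 498-532.
\bibitem{PP} C.H.~Papadimitriou and B.~Peng, Public goods games in directed networks, {\it Games Econ. Behav.,} {\bf 139} (2023), 161-179.
\bibitem{RS} R.T.~Rockafellar and J.~Sun, Solving monotone stochastic variational inequalities and complementarity problems by progressive hedging, {\it Math. Program.,} {\bf 174} (2019), 453-471.
\bibitem{RW} R.T.~Rockafellar and R.J.B.~Wets, Stochastic variational inequalities: single-stage to multistage, {\it Math. Program.,} {\bf 165} (2017), 331-360.
\bibitem{SY} F.~Szidarovszky and S.~Yakowitz, A new proof of the existence and uniqueness of the Cournot equilibrium, {\it Int. Econ. Rev.,} {\bf 18} (1977), 787-789.
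\end{thebibliography}
\end{document}
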